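\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\IMKT}{\mathrm{IMKT}}
\newcommand{\RE}{\mathfrak{Re}}
\newcommand{\mom}{\mathfrak{m}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tp}{\mathsf{T}}

\begin{document}
\title{A matrix model for the high-temperature convolution: one rotation for all ordered spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
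For every $c>0$ we construct real orthogonal matrices $\bO_N$, depending only on $c$ and $N$, which perform the high-temperature convolution as $N\to\infty$. If $\va,\vb\in\mathbb{R}^N$ are listed in increasing order and their empirical distributions converge to laws $\mu,\nu$ with a logarithmic moment, then the eigenvalue distribution of $\Diag(\va)+\bO_N\Diag(\vb)\bO_N^{\tp}$ converges to $\mu\oplus_c\nu$. This supplies the linear algebra operation asked for in Ref.\ \cite{mergny22}. The same matrices give the high-temperature product and the projection on a corner. We also show that the dual statement at low temperature is false. The finite free convolution of degree $d$ can be performed by a rotation independent of the spectra if and only if $d\le 3$, even if each eigenvalue may be repeated arbitrarily often and only asymptotic agreement is required.
\end{abstract}

\maketitle

\section{Introduction}

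The eigenvalues of a sum of two symmetric matrices are determined by the two spectra and by the rotation carrying one eigenbasis to the other. For some rotations, in large dimension, this dependence reduces to a convolution of probability measures. Here we go in the opposite direction: we start from a convolution and look for the rotation.

{\bf Classical and free sums -}
For vectors $\va,\vb$ of length $N$ and an orthogonal matrix $\bO$, set
\begin{equation}
\label{eq:AB}
\bA:=\Diag(\va)\,,\qquad \bB:=\bO\,\Diag(\vb)\,\bO^{\tp}\,.
\end{equation}
We write $\tau$ for the normalized trace and $\mu_{\va}$ for the empirical distribution of the entries of $\va$. Convergence of probability measures is always weak convergence. Suppose that $\mu_{\va}\to\mu$ and $\mu_{\vb}\to\nu$. A uniform permutation matrix $\bO$ gives $\bA+\bB$ the limiting eigenvalue distribution $\mu\ast\nu$, while a Haar matrix gives the free convolution $\mu\boxplus\nu$ \cite{voiculescu}. In both cases the rotation is chosen without knowledge of the spectra, and it serves for products and corners as well as for sums.

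{\bf The high-temperature convolution -}
Mergny and Potters \cite{mergny_potters} and Benaych-Georges, Cuenca and Gorin \cite{bgcg} found a family of convolutions $\oplus_c$ joining these two cases, by letting the inverse temperature scale as $\beta=2c/N$. It is most easily described with Dirichlet means.

Fix $c>0$ and let $\mu$ have a logarithmic moment, that is $\int\log(1+|x|)\,\mathrm{d}\mu<\infty$. If $P$ is the Dirichlet process of parameter $c\mu$, the integral $X_\mu:=\int x\,\mathrm{d}P(x)$ converges absolutely almost surely, and it obeys the Markov-Krein relation \cite{dirichlet}
\begin{equation}
\label{eq:MK}
\E\,(z-X_\mu)^{-c}=\exp\Big[-c\int\log(z-x)\,\mathrm{d}\mu(x)\Big]\,,\qquad \mathfrak{Im}\,z>0\,.
\end{equation}
For a real random variable $T$ and a probability measure $\rho$, we write $\rho=\IMKT_c[T]$ (inverse Markov-Krein transform) if
\begin{equation}
\label{eq:IMKT}
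\E\,(z-T)^{-c}\int\frac{\mathrm{d}\rho(x)}{z-x}=\E\,(z-T)^{-c-1}\,,\qquad \mathfrak{Im}\,z>0\,.
\end{equation}
There is at most one such $\rho$, and differentiating Eq.\ \eqref{eq:MK} gives $\mu=\IMKT_c[X_\mu]$. From now on $X$ and $Y$ denote independent Dirichlet means of $\mu$ and $\nu$. The high-temperature convolution, and its multiplicative version for measures on $[0,\infty)$, are
\begin{equation}
\mu\oplus_c\nu:=\IMKT_c[X+Y]\,,\qquad \mu\otimes_c\nu:=\IMKT_c[XY]\,.
\end{equation}
Their existence as probability measures was proved recently by Mergny \cite{mergny26}, using the theory of prestarlike functions.

We will also need moments. For a bounded complex random variable $T$, define $\mom_p[T]$ by the expansion
\begin{equation}
\label{eq:mp}
\sum_{p\ge1}\mom_p[T]\,\frac{t^p}{p}:=\frac1c\log\E\,(1-tT)^{-c}\,.
\end{equation}
It is a polynomial in $\E T,\dots,\E T^p$. If $T$ is real, a compactly supported probability measure on $\mathbb{R}$ with these moments equals $\IMKT_c[T]$. For any compactly supported $\mu$ on $\mathbb{C}$ one has $\mom_p[X_\mu]=\int x^p\mathrm{d}\mu$. This is the moment formula of the Dirichlet law when the support is finite, and follows in general by uniform approximation. In particular $\E X_\mu^p$ is a polynomial in the first $p$ moments of $\mu$.

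{\bf The missing rotation -}
The definition of $\oplus_c$ involves no matrices, and there is no Haar measure at small $\beta$ from which to take a limit. Ref.\ \cite{mergny22}, which computes $\mu\oplus_c\mu$ for a Bernoulli law, poses the problem of finding the underlying linear algebra operation: in what relative position must two symmetric matrices be for their sum to have the spectrum $\mu\oplus_c\nu$? A related question appears in Ref.\ \cite{mergny_potters}.

The existing matrix models do not answer it. Tridiagonal matrices \cite{tridiagonal} produce individual $\beta$-ensembles. The model of Allez, Bouchaud and Guionnet \cite{allez} adds a Gaussian ensemble to a given matrix, and does so by diagonalizing the current matrix at every time step. Benaych-Georges and L\'evy \cite{bgl} do interpolate between permutations and Haar matrices, but obtain a different convolution. Moreover, Speicher's classification \cite{speicher} leaves no associative universal rule for mixed moments between the classical and the free one. It does not forbid a rotation, however, and we construct one below.

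The convolution $\oplus_c$ is dual, through $c\leftrightarrow-d$, to the finite free convolution of degree $d$ \cite{mss}, which describes the limit $\beta\to\infty$ \cite{gorin_marcus}. The latter sends $\va,\vb\in\mathbb{R}^d$ to the $d$ real roots of
\begin{equation}
\label{eq:ff}
p_{\va,\vb}(z):=\frac1{d!}\sum_{\pi\in\mathsf{S}(d)}\prod_{i=1}^d\big(z-a_i-b_{\pi(i)}\big)\,.
\end{equation}
Marcus \cite{marcus} showed that these roots are the eigenvalues of $\bA+\bB$ for some rotation depending on $\va$ and $\vb$. We determine when this dependence can be removed.

\section{Main results}

{\bf A rotation for every $c$ -}
The first result concerns the matrices $\bO_N$ of Eq.\ \eqref{eq:ON} below.

\medskip
\noindent{\bf Theorem 1.} {\it For every $c>0$ there are real orthogonal $N\times N$ matrices $\bO_N$ with the following property. Let $\va,\vb\in\mathbb{R}^N$ be non-decreasing, with $\mu_{\va}\to\mu$ and $\mu_{\vb}\to\nu$, where $\mu$ and $\nu$ have a logarithmic moment. Define $\bA,\bB$ by Eq.\ \eqref{eq:AB} with $\bO=\bO_N$. Then, as $N\to\infty$:
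\begin{enumerate}
\item[(i)] The eigenvalue distribution of $\bA+\bB$ converges to $\mu\oplus_c\nu$.
\item[(ii)] If $\va,\vb\ge0$, that of $\bA^{1/2}\bB\bA^{1/2}$ converges to $\mu\otimes_c\nu$.
\item[(iii)] For $0<s\le1$, that of the upper left corner of size $\lfloor sN\rfloor$ of $\bO_N^{\tp}\bA\bO_N$ converges to $\IMKT_{sc}[X]$.
\end{enumerate}
Without logarithmic moments, these three limits still exist and depend on $\va,\vb$ only through $\mu,\nu$.

If instead $\va,\vb\in\mathbb{C}^N$ have uniformly bounded entries and uniformly bounded variations $\sum_j|a_{j+1}-a_j|$ and $\sum_j|b_{j+1}-b_j|$, and if $\mu_{\va}\to\mu$ and $\mu_{\vb}\to\nu$, then for all $p\ge1$}
\begin{equation}
\label{eq:moments}
\tau\big((\bA+\bB)^p\big)\to\mom_p[X+Y]\,,\qquad \tau\big((\bA\bB)^p\big)\to\mom_p[XY]\,.
\end{equation}

Thus two large symmetric matrices add according to $\oplus_c$ as soon as the overlaps between their eigenvectors, ranked by eigenvalue, are the entries of $\bO_N$. The limit in (iii) is the high-temperature projection of Ref.\ \cite{bgcg}. The proof does not assume that the limiting measures exist, so it also gives a proof of positivity independent of Ref.\ \cite{mergny26}.

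{\bf Expression for the rotation -}
We first build a matrix $\bQ$ with $n\times n$ blocks. Put $\theta:=c/n$, and let $\mathrm{Dir}_k$ be the Dirichlet law with $k$ parameters equal to $\theta$. For $1\le k\le n$, choose a finite list $\mathcal{W}_k$ of points of the simplex $\{w\in[0,1]^k:\sum w_i=1\}$ such that, for every function which is $1$-Lipschitz for the $\ell^1$ norm, the average over $\mathcal{W}_k$ is within $1/n$ of the mean under $\mathrm{Dir}_k$. A long independent sample has this property with high probability. For each $w$, let $\mathbf{R}(w)$ be an orthogonal $k\times k$ matrix with first column $(\sqrt{w_i})_i$, for instance a Householder reflection.

We define orthogonal matrices $\bQ_n,\bQ_{n-1},\dots,\bQ_0$, where $\bQ_k$ has size $nm_k$. Each of the labels $1,\dots,n$ is carried by $m_k$ of its rows, and each of the labels $k+1,\dots,n$ by $m_k$ of its columns. The other $h:=km_k$ columns are \emph{blank}, and are numbered from $1$ to $h$. We start from $\bQ_n=\bI_n$ and $m_n=1$. To pass from $\bQ_k$ to $\bQ_{k-1}$, do the following for each $w\in\mathcal{W}_k$:
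\begin{enumerate}
\item Take one copy of $\bQ_k$ for each of the $kh^{k-1}$ axis-parallel lines of the grid $\{1,\dots,h\}^k$, and form the direct sum of these copies. Attach the $j$-th blank column of each copy to the $j$-th point of its line.
\item Each grid point now holds $k$ blank columns, one per direction. Multiply this $k$-tuple of columns on the right by $\mathbf{R}(w)$.
\item At each grid point, give the label $k$ to the first of the new columns and leave the others blank.
\end{enumerate}
The matrix $\bQ_{k-1}$ is the direct sum of the results over $w\in\mathcal{W}_k$. It has the required labels, with $m_{k-1}=|\mathcal{W}_k|\,h^k$.

Let $\bQ$ be $\bQ_0$ with rows and columns sorted by label, and put $m=m(n):=m_0$. Given $N$, take the largest $n$ with $n\,m(n)\le\sqrt N$, so that $n\to\infty$ with $N$. We set
\begin{equation}
\label{eq:ON}
\bO_N:=(\bQ\otimes\bI_q)\oplus\bI_{N-nmq}\,,\qquad q:=\lfloor N/(nm)\rfloor\,.
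\end{equation}

The construction imitates the generation of a Haar matrix by successive reflections \cite{stewart}, with the Dirichlet weights of the general $\beta$ recursions of Ref.\ \cite{recursion}. In those recursions each new vector is drawn in the eigenbasis of the current matrix, which depends on the spectra. The grid removes the need to know this basis. Copies of a matrix acting along different axes commute, and their joint eigenvalues are independent samples from its spectrum.

Theorem 1 rests on a single estimate. For $\va,\vb\in\mathbb{C}^n$, write
\begin{equation}
\bA_n:=\Diag(\va)\otimes\bI_m\,,\qquad\bB_n:=\bQ\,(\Diag(\vb)\otimes\bI_m)\,\bQ^{\tp}\,,
\end{equation}
and let $X_{\va}=\sum w_ia_i$ and $Y_{\vb}=\sum w_i'b_i$, with $w,w'$ independent of law $\mathrm{Dir}_n$. These are the Dirichlet means of $\mu_{\va}$ and $\mu_{\vb}$.

\medskip
\noindent{\bf Proposition.} {\it For $\kappa>1$ there is a constant $C=C(c,\kappa)$ such that, for all $n$ and all $\va,\vb\in[1,\kappa]^n$, in any order,}
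\begin{equation}
\label{eq:key}
\Big|\,\tau\log(\bA_n+\bB_n)+\frac1c\log\E\,(X_{\va}+Y_{\vb})^{-c}\Big|\le\frac Cn\,.
\end{equation}

{\bf Some consequences -}
In this paragraph the vectors are uniformly bounded and the measures have compact support. Eq.\ \eqref{eq:mp} gives $\mom_1[T]=\E T$ and $\mom_2[T]=(c+1)\E T^2-c(\E T)^2$. For ordered real spectra with centered limits, Eq.\ \eqref{eq:moments} therefore yields
\begin{equation}
\tau(\bA^2\bB^2)\to\mathrm{Var}(\mu)\mathrm{Var}(\nu)\,,\qquad
\tau(\bA\bB\bA\bB)\to\frac{\mathrm{Var}(\mu)\mathrm{Var}(\nu)}{c+1}\,.
\end{equation}
This is the degree of non-commutativity predicted in Ref.\ \cite{mergny22}.

The Bernoulli example of that reference can be read off $\bO_N$ itself. Let $N$ be even, let $\bM$ be the upper left block of $\bO_N$ of size $N/2$, and let $\va=\vb$ be equal to $-1/2$ on the first half and $1/2$ on the second. Then $(\bA+\bB)^2=\bM\bM^{\tp}\oplus\bM'\bM'^{\tp}$, where the lower right block $\bM'$ has the same singular values as $\bM$. Hence the symmetrized singular value distribution of $\bM$ converges to the hypergeometric law computed there.

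Matrix inequalities now pass to $\oplus_c$. Take for $\va,\vb$ the vectors of quantiles. The Lidskii-Mirsky and Golden-Thompson inequalities \cite{bhatia}, the latter combined with Eq.\ \eqref{eq:moments} for $p=1$, give
\begin{align}
W_p(\mu\oplus_c\nu,\mu'\oplus_c\nu')&\le W_p(\mu,\mu')+W_p(\nu,\nu')\,,\qquad 1\le p<\infty\,,\\
\int\mathrm{e}^{tx}\,\mathrm{d}(\mu\oplus_c\nu)&\le\int\mathrm{e}^{tx}\,\mathrm{d}(\mu\ast\nu)\,,\qquad t\in\mathbb{R}\,,
\end{align}
where $W_p$ is the Wasserstein distance. The first bound uses the fact that one rotation serves for both pairs.

Finally, let $\mu,\nu$ live on the unit circle, and order $\va,\vb$ by argument. Since $\bA\bB$ is unitary, the $\mom_p[XY]$ are the moments of a probability measure on the circle. Thus the functions $t\,\E(1-tX_\mu)^{-1}$, which are the prestarlike functions of order $1-c/2$, are closed under the Hadamard product. This is a classical theorem \cite{prestarlike}, whose case $c=2$ is the P\'olya-Schoenberg conjecture on convex maps. Ref.\ \cite{mergny26} derives positivity from this circle of results, and the matrix model reverses the implication.

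{\bf The finite free convolution -}
The Proposition allows each eigenvalue to be repeated $m$ times, and it is only asymptotic. The second result says that the same freedom does not help on the other side of the duality.

\medskip
\noindent{\bf Theorem 2.} {\it The following holds if and only if $d\le3$. There are integers $m_j\ge1$ and unitary matrices $\bU_j$ of size $dm_j$ such that, for all non-decreasing $\va,\vb\in\mathbb{R}^d$, the eigenvalue distribution of
\begin{equation}
\Diag(\va)\otimes\bI_{m_j}+\bU_j\,(\Diag(\vb)\otimes\bI_{m_j})\,\bU_j^*
\end{equation}
converges as $j\to\infty$ to the empirical distribution of the roots of $p_{\va,\vb}$. For $d\le3$, one real orthogonal matrix of size $2d$ gives this distribution exactly. For $d\ge4$, the statement remains false for random $\bU_j$ and the mean eigenvalue distribution.}

\medskip
This is an obstruction to a determinantal representation of the powers of a stable polynomial. The first obstructions of this type are due to Br\"and\'en \cite{branden}. Our proof is closer in spirit to the Clifford algebras of Netzer and Thom \cite{netzer_thom} and to the non-commutative unimodular matrices of Pendavingh and van Zwam \cite{pvz}.

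\section{Derivation of the results}

We prove the Proposition in the first two paragraphs, Theorem 1 in the next two, and Theorem 2 in the last two.

{\bf Computing the determinant -}
Fix $\va,\vb\in[1,\kappa]^n$. For $y\ge0$, let
\begin{equation}
\bM_k(y):=\bQ_k^{\tp}\mathbf{D}\,\bQ_k+\mathbf{D}'(y)\,,\qquad f_k(y):=\frac1{m_k}\log\det\bM_k(y)\,.
\end{equation}
Here $\mathbf{D}$ is diagonal, with entry $a_i$ at the rows of label $i$. The matrix $\mathbf{D}'(y)$ is diagonal, with entry $b_j$ at the columns of label $j$ and $y$ at the blank columns. At the two ends of the recursion,
\begin{equation}
\label{eq:ends}
f_n(y)=\sum_{i=1}^n\log(y+a_i)\,,\qquad f_0=n\,\tau\log(\bA_n+\bB_n)\,.
\end{equation}

For $k\ge1$, let $\bS$ be the $h\times h$ Schur complement of $\bM_k(0)$ onto the blank indices, and let $\rho_k$ be its eigenvalue distribution. Since $\bM_k(0)\ge\bI$, we have $\bS\ge\bI$. Also $\bS$ is at most the blank block of $\bM_k(0)$, which is at most $\kappa\bI$. Hence $\rho_k$ is supported in $[1,\kappa]$. The blank block of $\bM_k(y)^{-1}$ is $(y+\bS)^{-1}$, and
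\begin{equation}
\label{eq:fk}
f_k(y')-f_k(y)=k\int\log\frac{y'+\lambda}{y+\lambda}\,\mathrm{d}\rho_k(\lambda)\,.
\end{equation}

Fix $w\in\mathcal{W}_k$, and let $\widetilde{\bM}$ be the direct sum of the $kh^{k-1}$ copies of $\bM_k(y)$ attached to the lines of the grid. A blank index is a pair (direction, grid point), so the blank space is $\mathbb{R}^k\otimes(\mathbb{R}^h)^{\otimes k}$. The blank block of $\widetilde{\bM}^{-1}$ is $\bigoplus_{i=1}^k(y+\bS^{(i)})^{-1}$, where $\bS^{(i)}$ denotes $\bS$ acting on the $i$-th factor of $(\mathbb{R}^h)^{\otimes k}$.

By steps 2 and 3, the summand of $\bM_{k-1}(y)$ indexed by $w$ is orthogonally conjugate to $\widetilde{\bM}+(b_k-y)\bV\bV^{\tp}$, where $\bV=(\sqrt{w_i})_i\otimes\bI_{h^k}$ maps into the blank space. Its determinant is
\begin{equation}
\det\widetilde{\bM}\;\det\Big[\bI+(b_k-y)\sum_{i=1}^kw_i\,(y+\bS^{(i)})^{-1}\Big]
=\det\widetilde{\bM}\prod_{\lambda_1,\dots,\lambda_k}\ \sum_{i=1}^kw_i\,\frac{b_k+\lambda_i}{y+\lambda_i}\,,
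\end{equation}
where the product runs over the $h^k$ tuples of eigenvalues of $\bS$. Take logarithms, sum over $w$, and divide by $m_{k-1}=|\mathcal{W}_k|h^k$. Since $kh^{k-1}m_k=h^k$, we get the exact recursion
\begin{equation}
\label{eq:rec}
f_{k-1}(y)=f_k(y)+\frac1{|\mathcal{W}_k|}\sum_{w\in\mathcal{W}_k}\E\log\sum_{i=1}^kw_it_i\,,\qquad t_i:=\frac{b_k+\lambda_i}{y+\lambda_i}\,,
\end{equation}
in which $\lambda_1,\dots,\lambda_k$ are independent with law $\rho_k$. For $k=1$, Eqs.\ \eqref{eq:fk} and \eqref{eq:rec} give $f_0=f_1(b_1)$.

{\bf Averaging over the weights -}
Let $k\ge2$ and $y\in[1,\kappa]$, so that $t_i\in[1/\kappa,\kappa]$. Implied constants in this paragraph depend only on $c$ and $\kappa$. We use Hoeffding's lemma: if $V$ takes values in an interval of length $L$, then
\begin{equation}
\label{eq:hoeffding}
0\le\log\E\,\mathrm{e}^{-\theta V}+\theta\,\E V\le\theta^2L^2/8\,.
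\end{equation}

The function $w\mapsto\log\sum w_it_i$ is $\kappa^2$-Lipschitz. In Eq.\ \eqref{eq:rec} we may therefore replace the list by a vector $w\sim\mathrm{Dir}_k$ independent of the $t_i$, with an error at most $\kappa^2/n$. As $\theta=c/n$, Eq.\ \eqref{eq:hoeffding} gives
\begin{equation}
\label{eq:step1}
\mathrm{e}^{-\theta(f_{k-1}(y)-f_k(y))}=\mathrm{e}^{O(n^{-2})}\;\E\Big(\sum_iw_it_i\Big)^{-\theta}\,.
\end{equation}

Next, let $W\sim\mathrm{Beta}(\theta,(k-1)\theta)$. For fixed $t_i>0$ one has the classical identity \cite{carlson}
\begin{equation}
\label{eq:carlson}
\E_w\Big(\sum_iw_it_i\Big)^{-\theta}=\E_W\prod_{i=1}^k(1-W+Wt_i)^{-\theta}\,.
\end{equation}
Indeed, on both sides the coefficient of $\prod_i(1-t_i)^{j_i}$ is $\frac{(\theta)_j}{(k\theta)_j}\prod_i\frac{(\theta)_{j_i}}{j_i!}$, where $j=\sum j_i$ and $(\cdot)_j$ is the rising factorial, and both sides are analytic in $t\in(0,\infty)^k$.

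We average Eq.\ \eqref{eq:carlson} over the independent $t_i$. Given $W$, the variable $\log(1-W+Wt_1)$ ranges over an interval of length at most $\kappa^2W$. By Eqs.\ \eqref{eq:hoeffding} and \eqref{eq:fk},
\begin{equation}
\big[\E_{t_1}(1-W+Wt_1)^{-\theta}\big]^k=\mathrm{e}^{O(k\theta^2W^2)}\,\psi(W)\,,\qquad
\psi(W):=\mathrm{e}^{-\theta\left(f_k(Wb_k+(1-W)y)-f_k(y)\right)}\,.
\end{equation}
We have $\kappa^{-c}\le\psi\le\kappa^c$, $k\theta^2\le c^2$ and $\E W^2\le\E W=1/k$. The mean over $W$ of the left side is thus $\mathrm{e}^{O(\theta^2)}\,\E\psi(W)$. Inserting this in Eq.\ \eqref{eq:step1}, we find, uniformly in $k$ and $y$,
\begin{equation}
\label{eq:step2}
\mathrm{e}^{-\theta f_{k-1}(y)}=\mathrm{e}^{O(n^{-2})}\;\E\,\mathrm{e}^{-\theta f_k(Wb_k+(1-W)y)}\,.
\end{equation}

Put $Y_1=b_1$ and $Y_k=W_kb_k+(1-W_k)Y_{k-1}$, with independent $W_k\sim\mathrm{Beta}(\theta,(k-1)\theta)$. All the $Y_k$ lie in $[1,\kappa]$, and $Y_n$ has the law of $Y_{\vb}$ by the stick-breaking description of $\mathrm{Dir}_n$. Starting from $f_0=f_1(Y_1)$ and applying Eq.\ \eqref{eq:step2} for $k=2,\dots,n$, we obtain
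\begin{equation}
\label{eq:final}
\mathrm{e}^{-\theta f_0}=\mathrm{e}^{O(1/n)}\;\E\prod_{i=1}^n(a_i+Y_{\vb})^{-\theta}=\mathrm{e}^{O(1/n)}\;\E\,(X_{\va}+Y_{\vb})^{-c}\,.
\end{equation}
The last equality is the Markov-Krein relation for $\mu_{\va}$. Since $\theta f_0=c\,\tau\log(\bA_n+\bB_n)$ by Eq.\ \eqref{eq:ends}, the Proposition follows.

{\bf Computing the moments -}
We first show that, for arbitrary uniformly bounded $\va,\vb\in\mathbb{C}^n$ and $n\to\infty$,
\begin{equation}
\label{eq:block}
\tau\big((\bA_n+\bB_n)^p\big)-\mom_p[X_{\va}+Y_{\vb}]\to0\,,\qquad
\tau\big((\bA_n\bB_n)^p\big)-\mom_p[X_{\va}Y_{\vb}]\to0\,.
\end{equation}
Suppose that $\va,\vb\in[1,2]^n$, and fix $y\ge2$. Apply Eq.\ \eqref{eq:final} once with $a_i+y$, and once with $y/a_i$, in place of $a_i$. In the second case use
\begin{align}
\det(y\bA_n^{-1}+\bB_n)&=\det(y\bA_n^{-1})\,\det(\bI+\bA_n\bB_n/y)\,,\\
\E\prod_i(y/a_i+Y_{\vb})^{-\theta}&=\prod_i(y/a_i)^{-\theta}\;\E\,(1+X_{\va}Y_{\vb}/y)^{-c}\,,
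\end{align}
and note that the two prefactors cancel. It follows that
\begin{equation}
\tau\log(\bI-t\bT)+\frac1c\log\E\,(1-tT)^{-c}\to0\qquad\text{at } t=-1/y\,,
\end{equation}
both for $(\bT,T)=(\bA_n+\bB_n,X_{\va}+Y_{\vb})$ and for $(\bT,T)=(\bA_n\bB_n,X_{\va}Y_{\vb})$. Since $\|\bT\|\le4$ and $|T|\le4$, these functions of $t$ are holomorphic and uniformly bounded on a disk around $0$ independent of $n$. By Vitali's theorem their Taylor coefficients tend to zero, which is Eq.\ \eqref{eq:block}.

For bounded complex vectors, replace $\va$ by $s_0\mathbf{1}+s_1\RE\,\va+s_2\,\mathfrak{Im}\,\va$, and do the same for $\vb$ with three more parameters. Each difference in Eq.\ \eqref{eq:block} becomes a polynomial of degree at most $2p$ in six variables. It tends to zero on a non-empty open subset of $\mathbb{R}^6$, on which both vectors lie in $[1,2]^n$. Hence its coefficients tend to zero, and Eq.\ \eqref{eq:block} holds in general.

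Now let $\va,\vb\in\mathbb{C}^N$ have entries and variations bounded by $K$. Split the first $nmq$ indices into $n$ consecutive blocks of length $mq$, and let $\bar{\va},\bar{\vb}\in\mathbb{C}^n$ record the first entry of each block. Replacing $\Diag(\va)$ by $(\Diag(\bar{\va})\otimes\bI_{mq})\oplus0$ changes it by at most $KN/n+K\sqrt N=o(N)$ in trace norm, and likewise for $\vb$. All operator norms are at most $K$, so the traces in Eq.\ \eqref{eq:moments} change by $o(1)$.

By Eq.\ \eqref{eq:ON}, the new traces are those of Eq.\ \eqref{eq:block} for $\bar{\va},\bar{\vb}$, up to the factor $nmq/N\to1$. The moments of $\mu_{\bar{\va}}$ and $\mu_{\bar{\vb}}$ converge to those of $\mu$ and $\nu$, so $\E X_{\bar{\va}}^j\to\E X^j$ and $\E Y_{\bar{\vb}}^j\to\E Y^j$ for every $j$. This proves Eq.\ \eqref{eq:moments}.

{\bf Computing the spectra -}
A monotone vector with entries in $[-K,K]$ has variation at most $2K$. For such vectors, Eq.\ \eqref{eq:moments} and the method of moments give (i) and (ii).

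For (iii), let $\vb$ be the indicator of the first $\lfloor sN\rfloor$ indices. If $\mathbf{C}$ is the corner, then $\tau((\bA\bB)^p)=(\lfloor sN\rfloor/N)\,\tau(\mathbf{C}^p)$. Here $\nu=s\delta_1+(1-s)\delta_0$, so averaging over $Y$ gives $\E(1-tXY)^{-c}=\E(1-tX)^{-sc}$. The limiting moments of $\mathbf{C}$ are therefore given by Eq.\ \eqref{eq:mp} with $T=X$ and with $sc$ in place of $c$, as claimed.

For unbounded vectors, clip the entries to $[-K,K]$. This preserves monotonicity, and in each of the three cases the clipped matrices have a limiting eigenvalue distribution $\rho^K$. Clipping changes the matrix under study by a matrix whose rank is at most twice the number of clipped entries. The L\'evy distance between the clipped and unclipped eigenvalue distributions is thus at most $\eta_K+o(1)$, where $\eta_K$ is a constant multiple of $\mu(|x|\ge K)+\nu(|x|\ge K)$. As $\eta_K\to0$, the family $\rho^K$ is Cauchy. Its limit $\rho$ is the limit of the unclipped distributions, and it depends on $\va,\vb$ only through $\mu,\nu$.

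If $\mu$ and $\nu$ have a logarithmic moment, the Dirichlet means of the clipped laws converge almost surely to $X$ and $Y$, by dominated convergence with respect to the Dirichlet process. Eq.\ \eqref{eq:IMKT}, with index $c$ or $sc$, then passes to the limit and identifies $\rho$. This completes the proof of Theorem 1.

{\bf Minors of a finite free rotation -}
In the rest of the section $\alpha,\beta$ denote scalar diagonal matrices. For a unitary $d\times d$ matrix, the Cauchy-Binet formula gives
\begin{equation}
\det(\alpha+\bU\beta\bU^*)=\sum_{|I|=|J|}|\det\bU_{IJ}|^2\prod_{i\notin I}\alpha_i\prod_{j\in J}\beta_j\,.
\end{equation}
Averaging the same formula over permutation matrices shows that $\bU$ reproduces Eq.\ \eqref{eq:ff} as soon as all its $k\times k$ minors have squared modulus $1/\binom dk$. The Fourier matrix has this property for $k\in\{0,1,d-1,d\}$, hence for all $k$ when $d\le3$. Writing its entries as real $2\times2$ blocks gives the orthogonal matrix of Theorem 2.

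Conversely, let $d\ge4$ and suppose that the matrices $\bU_j$, possibly random, exist. Along a subsequence, the expected normalized traces of all words in their $d^2$ blocks and the adjoint blocks converge. The GNS construction then gives a von Neumann algebra $\mathcal{M}$ with a faithful tracial state $\tau$, and a unitary $d\times d$ matrix $\bU$ over $\mathcal{M}$ which realizes the finite free convolution exactly on ordered vectors.

For a matrix over $\mathcal{M}$, let $\Tr$ be the sum of the traces $\tau$ of its diagonal entries. We use three standard facts \cite{fuglede}. First, a square isometry over $\mathcal{M}$ is unitary. Second, $\Tr\log(\bI+\bV\bV^*)=\Tr\log(\bI+\bV^*\bV)$. Third, $\Tr\log(\bV^*\bT\bV)=\Tr\log(\bV^*\bV)+\Tr\log\bT$ when $\bV$ and $\bT\ge0$ are invertible.

Evaluating Eq.\ \eqref{eq:ff} at $z=0$, $a_i=-\alpha_i$, $b_i=-\beta_i$, we get
\begin{equation}
\label{eq:FK}
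\Tr\log(\alpha+\bZ\beta\bZ^*)=\log\sum_{l=0}^k\frac{e_{k-l}(\alpha)\,e_l(\beta)}{\binom dl}
\end{equation}
for $\bZ=\bU$, $k=d$ and non-increasing $\alpha,\beta>0$. Here the $e_l$ are the elementary symmetric polynomials. Both sides are real analytic, so the ordering can be dropped. Now subtract $\Tr\log\alpha$ from both sides, let $\alpha_i\to\infty$ for $i\notin I$ and let $\beta_j\to0$ for $j\notin J$. This shows that Eq.\ \eqref{eq:FK} holds for every $k\times k$ submatrix $\bZ=\bU_{IJ}$, with $\alpha,\beta>0$ of size $k$.

Put $\bT=\bZ\beta\bZ^*$. For $\alpha=t\bI$, the sum in Eq.\ \eqref{eq:FK} is a polynomial in $t$ with non-zero constant term. Differentiating in $t$, we see that the spectral distribution of $\bT$ is carried by the negatives of its roots. Since the trace is faithful, $\bT$ is invertible, and so is $\bZ$. Eq.\ \eqref{eq:FK} therefore extends to $\alpha\ge0$. Taking $\alpha_i=t$ and the other entries of $\alpha$ equal to zero gives
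\begin{equation}
\tau\log\big(1+t\,(\bT^{-1})_{ii}\big)=\log(1+t\gamma)\,,\qquad\gamma:=\frac{d-k+1}{k}\sum_j\beta_j^{-1}\,.
\end{equation}
Hence $(\bT^{-1})_{ii}=\sum_j\beta_j^{-1}(\bZ^{-1})_{ji}^*(\bZ^{-1})_{ji}$ is the scalar $\gamma$. As $\beta$ is arbitrary, every entry of $\bZ^{-1}$ is $\sqrt{(d-k+1)/k}$ times a unitary.

The inverse of an entry of $\bZ^{-1}$ is a Schur complement. So the entries of $\mathbf{H}:=\sqrt d\,\bU$ are unitary, and in any $k\times k$ submatrix of $\mathbf{H}$ the Schur complement $\xi\in\mathcal{M}$ of a $(k-1)\times(k-1)$ block satisfies
\begin{equation}
\label{eq:schur}
\xi^*\xi=\xi\xi^*=\frac{dk}{d-k+1}\,.
\end{equation}

{\bf Excluding $d\ge4$ -}
We show that no $3\times3$ matrix satisfies these conditions. They are preserved when rows are multiplied on the left, and columns on the right, by unitaries. We may thus assume that $\mathbf{H}$ contains the submatrix
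\begin{equation}
\begin{pmatrix}1&1&1\\1&x_{11}&x_{12}\\1&x_{21}&x_{22}\end{pmatrix}.
\end{equation}
Put $\ell:=d-1\ge3$ and $r:=-1/\ell$, and write $\RE\,x=(x+x^*)/2$. For $k=2$ the constant in Eq.\ \eqref{eq:schur} is $2-2r$. Therefore $\RE\,x_{ij}=r$, and $\RE(x^*x')=r$ whenever $x,x'$ are two of the $x_{ij}$ lying in the same row or column. The last $2\times2$ complement is $x_{22}-x_{21}x_{11}^*x_{12}$, and the $3\times3$ complement is $(x_{22}-1)-(x_{21}-1)(x_{11}-1)^{-1}(x_{12}-1)$. They give
\begin{equation}
\label{eq:two}
\begin{aligned}
\RE\big[x_{22}^*x_{21}x_{11}^*x_{12}\big]&=r\,,\\
\RE\big[(x_{22}-1)^*(x_{21}-1)(x_{11}-1)^*(x_{12}-1)\big]&=(1-r)^2\,\frac{\ell-4}{\ell-1}\,.
\end{aligned}
\end{equation}

Define skew-adjoint elements $p,q,e,f$ by
\begin{equation}
x_{11}=r+p+e\,,\quad x_{22}=r+p-e\,,\quad x_{12}=r+q+f\,,\quad x_{21}=r+q-f\,.
\end{equation}
Unitarity says that $(p\pm e)^2=(q\pm f)^2=r^2-1$. The row and column conditions say that the anticommutator of $p\pm e$ and $q\pm f$ is $-2\sigma$ for all four choices of signs, where $\sigma:=r-r^2$. Consequently $e$ and $f$ anticommute with each other and with $p$ and $q$, while
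\begin{equation}
pq+qp=-2\sigma\,,\qquad p^2+e^2=q^2+f^2=r^2-1\,.
\end{equation}
The four squares are central in the unital $C^*$-algebra generated by $p,q,e,f$. Passing to an irreducible representation of this algebra, we may assume that $\varepsilon:=-e^2$ and $\varphi:=-f^2$ are scalars.

For real $s$, let $u=s-p$ and $v=s+q$. The left sides of Eq.\ \eqref{eq:two} are the values at $s=r$ and $s=r-1$ of
\begin{equation}
F(s):=\RE\big[(u+e)(v-f)(u-e)(v+f)\big]\,.
\end{equation}
Moving $e$ or $f$ across $u$ or $v$ turns the latter into $u^*$ or $v^*$. In the expansion of the product, the terms of odd degree in $e,f$ are real multiples of $v^*u^*v^*e$, $uvuf$, $ue$ and $v^*f$, which are all skew-adjoint. The terms of even degree add up to
\begin{equation}
(uv)^2+\varepsilon\,v^*v+\varphi\,uu^*-\varepsilon\varphi+(v^*u^*-3uv)\,ef\,.
\end{equation}
With $R:=s^2+1-r^2$, we have $uu^*=R-\varepsilon$, $v^*v=R-\varphi$ and $\RE(uv)=s^2+\sigma$. Hence $\RE\,(uv)^2=2(s^2+\sigma)^2-(R-\varepsilon)(R-\varphi)$. Moreover $ef$ is skew-adjoint and commutes with $p$ and $q$. This gives
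\begin{equation}
\label{eq:F}
F(s)=2(s^2+\sigma)^2-(R-2\varepsilon)(R-2\varphi)+s\,g+g'\,,\qquad g:=4(p-q)ef\,,\quad g':=2(pq-qp)ef\,.
\end{equation}

By Eq.\ \eqref{eq:two}, $F(s)$ is a scalar for two values of $s$, so $g$ and $g'$ are scalars. But $g'$ anticommutes with $e$, and it vanishes if $e$ does. Thus $g'=0$. Write $S:=\varepsilon+\varphi$ and $\Pi:=\varepsilon\varphi$. Using $(ef)^2=-\Pi$ and $(pq-qp)^2=4\sigma^2-4p^2q^2$, the squares of $g$ and $g'$ yield
\begin{equation}
\label{eq:squares}
g^2=16\,\Pi\,(2-2r-S)\,,\qquad \Pi\,\big[\Pi-(1-r^2)S+(1-r)^2(1+2r)\big]=0\,.
\end{equation}
On the other hand, the first line of Eq.\ \eqref{eq:two} and the difference of its two lines now read
\begin{equation}
\label{eq:linear}
2S-4\Pi-\frac g\ell=\frac{\ell-1}{\ell}\,S_0\,,\qquad g=\frac{2(\ell+2)}{\ell}\,(S-S_0)\,,\qquad\text{where }\ S_0:=\frac{(\ell+1)(\ell-2)}{\ell(\ell-1)}\,.
\end{equation}
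The assumption $d\ge4$ enters through $S_0>0$.

If $\Pi=0$, then $g=0$ and $S=S_0$, and the first relation of Eq.\ \eqref{eq:linear} becomes $2=(\ell-1)/\ell$, which is false. So the bracket in Eq.\ \eqref{eq:squares} vanishes. Together with Eq.\ \eqref{eq:linear} this is a linear system, whose unique solution is
\begin{equation}
S=\frac32\,S_0\,,\qquad g=\frac{\ell+2}{\ell}\,S_0\,,\qquad \Pi=\frac{\ell^2-1}{2\ell^2}\,S_0\,.
\end{equation}
Then $2-2r-S=(\ell+2)S_0/(2\ell-4)$, and the first relation of Eq.\ \eqref{eq:squares} reduces to $\ell^2-4=4(\ell^2-1)$. This forces $\ell=0$, a contradiction. Theorem 2 is proved.

\section{Conclusion}

For every $c>0$, the high-temperature convolution is the limiting spectrum of a sum of two real symmetric matrices whose ordered eigenbases are in a fixed relative position. That position also accounts for products and corners. No such position exists for the finite free convolution beyond degree three, so the duality $c\leftrightarrow-d$ relates the formulas of the two theories but not their matrix models.

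Two questions are left open. The multiplicity $m(n)$ grows extremely fast, and we do not know whether a model with a polynomial rate of convergence in $N$ exists. Also, Theorem 1 requires the eigenvalues to be ordered, or at least to have bounded variation along the diagonal, because the parallel copies in the grid must see the same spectrum. We do not know whether some random rotation works for every ordering, as uniform permutations and Haar matrices do.

\end{document}
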